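\documentclass[11pt, letterpaper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\DeclareMathOperator{\esssup}{esssup}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title[Byzantine Change Detection Without a Fusion Center]{Byzantine Fault Tolerant Quickest Change Detection Without a Fusion Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study quickest change detection by $N\geq3$ sensors, up to $M$ of which are compromised, when there is no trusted fusion center. The sensors observe independent signals with common, known pre-change and post-change laws, and exchange unsigned messages over synchronous point-to-point links. Each honest sensor raises its own alarm. A false alarm by time $t$ must have probability at most $t/\gamma$. Except with probability $\delta$, the honest alarms that follow a change must lie within $\Delta$ of one another. If $N>3M$, simultaneous alarms cost nothing to first order in Lorden's delay. If $N\leq3M$ and $\delta=\gamma^{-\beta}$ with $0<\beta\leq1$, we find a sharp transition at $\Delta=\log(1/\delta)/(kD)$, where $k=\max\{N-2M,1\}$ and $D$ is the R\'enyi divergence of order $1/2$ between the two laws. When $\Delta$ is below this value by a constant factor, every protocol has a delay of at least a power of $\gamma$. When it is above by a constant factor, the optimal delay is logarithmic and we determine its leading constant, in closed form for Brownian signals. This constant is attained by a scheme in which the sensors only report their own observations, and no interactive randomized protocol does better. For $N\leq3M$, $\Delta=0$ and $\delta\geq\gamma^{-1/2}$, the optimal delay with shared randomness is of order $\log\gamma+1/\delta$.
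\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In quickest change detection, the law of a data stream changes at an unknown time, and the change has to be announced soon after it occurs but only rarely before \cite{Lorden}. In a sensor network some of the streams may be forged. Bayraktar and Lai \cite{BL} formulated this Byzantine problem. They showed that one compromised sensor makes the delay of CUSUM linear in the average run length (ARL) $\gamma$ to false alarm, and they restored a logarithmic delay with their second-alarm and group-wise schemes. For $N$ sensors of which $M<N/2$ are compromised, Fellouris, Bayraktar and Lai \cite{FBL} obtained the delay $(1+o(1))\log\gamma/((N-2M)I)$, where $I$ is the Kullback--Leibler information of one sensor. Huang, Huang and Lin \cite{HHL} proved that this is optimal to first order.

All of these works rely on a fusion center that cannot be compromised. Such a center is a single point of failure. It also removes the central difficulty of the Byzantine generals problem \cite{LSP}, namely that a faulty component can tell different things to different peers while the honest ones must act together. Without a center each sensor has to raise its own alarm. When the alarms trip protective relays or switch replicated controllers to a safe mode, they need to come at about the same time.

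For a deterministic start signal this is the Byzantine firing squad problem, which can be solved without signatures exactly when $N>3M$ \cite{BurnsLynch,CDDS,FLM}. That theory leaves the statistical problem open. The honest sensors all observe the same change, so their data synchronize them to some extent even when agreement protocols cannot. Byzantine hypothesis testing without a center has been studied in terms of the limiting beliefs of the agents \cite{MRS}, and consensus on noisy values is considered in \cite{Proximal}. We know of no earlier work on the trade-off between detection delay and agreement on the alarm time.

In this paper we study that trade-off for identical, independent sensors joined by synchronous point-to-point links. We require that a false alarm by time $t$ has probability at most $t/\gamma$. This strengthens the ARL constraint, which would be vacuous here (Remark~\ref{rmk:arl}). We also require that, except with probability $\delta$, the honest alarms following a change lie within $\Delta$ of each other. Let $d^*$ be the smallest Lorden delay of the last honest alarm under these constraints. Let $k=\max\{N-2M,1\}$, and let $D$ be the R\'enyi divergence of order $1/2$ between the pre-change and post-change laws.

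We first show that coordination can destroy the logarithmic delay. Let $3\leq N\leq3M$ and $\delta=\gamma^{-\beta}$ with $0<\beta\leq1$. If $\Delta$ is smaller by a constant factor than
\[
\Delta_c=\frac{\log(1/\delta)}{kD},
\]
then $d^*$ is at least a power of $\gamma$, however much the sensors communicate (Theorem~\ref{thm:poly}).

Our main result is that this threshold is exact. For $\Delta\sim\sigma\log\gamma$ larger than $\Delta_c$ by a constant factor, $d^*$ is logarithmic, and Theorem~\ref{thm:main} gives its leading constant for general observation laws. For Brownian motion with post-change drift $\mu$, the result reads (Theorem~\ref{thm:bm})
\[
d^*\sim\frac{2}{k\mu^2}\max\Big\{\log\gamma,\ \big(\sqrt{\log\gamma}+\sqrt{\log(1/\delta)}\big)^2-\frac{k\mu^2}{2}\Delta\Big\}.
\]
The optimal scheme needs no agreement protocol: each sensor reports its own data and applies a local rule. These results include dishonest majorities, which the schemes of \cite{BL,FBL} cannot tolerate.

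We then consider exactly simultaneous alarms (Theorem~\ref{thm:sim}). For $N>3M$ they are free to first order, as one expects from Byzantine agreement. For $N\leq3M$ and $\delta\geq\gamma^{-1/2}$, the optimal delay with shared randomness is of order $\log\gamma+1/\delta$. We do not determine the exact power of $\gamma$ throughout the region below the threshold, nor the behavior at the threshold itself.

Our lower bounds start from the covering argument of Fischer, Lynch and Merritt \cite{FLM}. Long chains of this kind are also used for clock synchronization \cite{DHS} and randomized protocols \cite{CHOR}, and our shortest chain is essentially the reverse attack of \cite{HHL}. The schemes borrow trimming from approximate agreement \cite{DLPSW}, finite windows from \cite{Lai}, and a random cut from randomized coordinated attack \cite{VL}. What is new is to glue executions along exactly $k$ sensors whose data are ambiguous about the change time, and to show that the value function of the resulting optimization over chains defines an optimal stopping rule.

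Section~\ref{sec:model} states the problem. Section~\ref{sec:discrete} treats the discrete-time model, Section~\ref{sec:bm} treats Brownian motion, and Section~\ref{sec:num} gives an example.

\section{Problem Formulation}\label{sec:model}

There are $N\geq3$ sensors, and $1\leq M<N$ is known. A fixed but unknown set $H\subseteq\{1,\dots,N\}$ with $|H|\geq N-M$ is honest. The honest observations $\xi_t^{(n)}$, $t=1,2,\dots$, are independent over $n$ and $t$. They have density $f_0$ for $t\leq\tau$ and $f_1$ for $t>\tau$, where $\tau\in\{0,1,\dots,\infty\}$ is unknown. The densities are known, distinct and mutually absolutely continuous, on an arbitrary observation space, and $I=D(f_1\|f_0)<\infty$.

In round $t$, each honest sensor observes $\xi_t^{(n)}$, sends a message to every other sensor, receives the messages of that round, and decides whether to raise its alarm. Messages have unlimited length. A receiver knows who sent a message, but there are no signatures. A \emph{protocol} specifies the messages and the decision of each sensor as measurable functions of what it has seen, of its private coins, and of a random variable $Y$ that is known to all sensors and independent of the observations. We write $T_n\in\{1,2,\dots,\infty\}$ for the alarm time of sensor $n$. A sensor keeps taking part after its alarm. Put
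\[
T_{\min}=\min_{n\in H}T_n,\qquad T_{\max}=\max_{n\in H}T_n.
\]

An attack strategy $\mathfrak s$ chooses the messages of the compromised sensors, and these may differ from one receiver to another. It may be randomized and may use $\tau$, $Y$, and all honest observations and messages up to and including the current round. The attacks in our lower bounds will not eavesdrop. Let $P_{\tau,H,\mathfrak s}$ be the resulting measure, and let $\mathcal F_t$ be generated by everything that has happened up to the end of round $t$.

As in \cite{BL}, we measure delay by a worst-case version of Lorden's index,
\[
d=\sup_{\tau<\infty,\,H,\,\mathfrak s}\esssup E_{\tau,H,\mathfrak s}\big[(T_{\max}-\tau)^+\mid\mathcal F_\tau\big].
\]
Given $\gamma\geq1$, $\delta\in[0,1)$ and an integer $\Delta\geq0$, we call a protocol \emph{admissible} if, for all $H$ and $\mathfrak s$,
\begin{align}
P_{\infty,H,\mathfrak s}(T_{\min}\leq t)&\leq t/\gamma&&\text{for all }t,\label{eq:fa}\\
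P_{\tau,H,\mathfrak s}(T_{\min}>\tau,\ T_{\max}>T_{\min}+\Delta)&\leq\delta&&\text{for all }\tau<\infty.\label{eq:agree}
\end{align}
Our problem is to find
\[
d^*(\gamma,\delta,\Delta)=\inf\{d:\text{the protocol is admissible}\}.
\]
For a given strategy, $P_{\tau,H,\mathfrak s}$ and $P_{\infty,H,\mathfrak s}$ agree on $\mathcal F_\tau$. Hence every admissible protocol satisfies
\begin{equation}\label{eq:both}
P_{\tau,H,\mathfrak s}(T_{\min}\leq\tau)\leq\frac\tau\gamma,\qquad
P_{\tau,H,\mathfrak s}(T_{\max}>T_{\min}+\Delta)\leq\delta+\frac\tau\gamma.
\end{equation}

\begin{rmk}\label{rmk:arl}
Constraint \eqref{eq:fa} implies an ARL of at least $\gamma/2$. An ARL constraint alone would not do. The sensors could use $Y$ to alarm together at time $1$ with probability $1-\delta$, and otherwise run an uncoordinated scheme with ARL $\gamma/\delta$. This would satisfy \eqref{eq:agree} with $\Delta=0$ for a trivial reason. See \cite{Lai,Mei} for related objections to the ARL.
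\end{rmk}

Throughout the paper,
\[
h=\log\gamma,\qquad k=\max\{N-2M,1\},\qquad K=\binom Nk,\qquad D=-2\log\int\sqrt{f_0f_1}.
\]

\section{Discrete-time Model}\label{sec:discrete}

We first measure how long a data record can remain plausible under both densities. We then turn such records into attacks, and finally construct schemes that match the attacks.

\subsection{Ambiguous Records}

For $\lambda\in[0,1]$ let
\[
\psi(\lambda)=\log\int f_0^{1-\lambda}f_1^\lambda,\qquad f_\lambda=e^{-\psi(\lambda)}f_0^{1-\lambda}f_1^\lambda.
\]
The function $\psi$ is continuous and strictly convex on $[0,1]$ and smooth on $(0,1)$. Moreover $\psi(0)=\psi(1)=0$, $\psi(1/2)=-D/2$, and $-\psi(\lambda)/(1-\lambda)\uparrow I$ as $\lambda\uparrow1$. Write $f_\lambda^m$ for the law of $m$ independent samples from $f_\lambda$, and $Z_m$ for the sum of $\log(f_1/f_0)$ over these samples. For $a,b\geq0$ and $z\in\mathbb R$ define
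\begin{gather*}
\ell(a,b)=\inf_{0<\lambda<1}\frac{\lambda a+(1-\lambda)b}{-\psi(\lambda)},\\
c_1(m,z)=\sup_{0\leq\lambda\leq1}\{(\lambda-1)z-m\psi(\lambda)\},\qquad
c_0(m,z)=\sup_{0\leq\lambda\leq1}\{\lambda z-m\psi(\lambda)\}.
\end{gather*}
The cost $c_i(m,z)$ measures how implausible the value $Z_m=z$ is under $f_i$. By the next lemma, $\ell(a,b)$ is asymptotically the largest length of a record with cost $a$ under $f_1$ and cost $b$ under $f_0$. This is a form of the classical trade-off between error exponents \cite{Blahut}.

\begin{lem}\label{lem:ell}
\begin{enumerate}
\item[(a)] The function $\ell$ is nondecreasing, positively homogeneous and continuous on $[0,\infty)^2$. It satisfies $\ell(0,b)=b/I$, $\ell(a,b)\leq(a+b)/D$, and $\ell(a,b+b')\geq\ell(a,b)+b'/I$ for $b'\geq0$.
\item[(b)] Both costs are nonnegative, $c_1$ is nonincreasing in $z$, and $c_0$ is nondecreasing in $z$. We have $f_i^m(c_i(m,Z_m)\geq x)\leq e^{-x}$ for $i=0,1$, and
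\begin{equation}\label{eq:length}
m\leq\ell\big(c_1(m,z),c_0(m,z)\big)\qquad\text{for every }z.
\end{equation}
\item[(c)] Let $a,b>0$, and let $m=m(h)$ satisfy $m/h\to x<\ell(a,b)$ as $h\to\infty$. For large $h$ there is a law $Q$ of $m$ samples with $Q\leq e^{ah}f_1^m$ and $Q\leq e^{bh}f_0^m$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) As an infimum of linear functions with positive coefficients, $\ell$ is nondecreasing, homogeneous, superadditive and upper semicontinuous. If $(a_j,b_j)\to(a,b)$, then eventually $(a_j,b_j)\geq(1-\epsilon)(a,b)$, which gives lower semicontinuity. The value of $\ell(0,b)$ follows from $-\psi(\lambda)/(1-\lambda)\uparrow I$. The upper bound is the choice $\lambda=1/2$, and the last inequality is superadditivity.

(b) Nonnegativity and monotonicity are immediate. Chernoff's inequality gives $f_1^m(Z_m\leq z)\leq e^{-c_1(m,z)}$ and $f_0^m(Z_m\geq z)\leq e^{-c_0(m,z)}$. The tail bounds follow because the costs are monotone and continuous in $z$. For every $\lambda$,
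\[
\lambda c_1+(1-\lambda)c_0\geq\lambda(\lambda-1)z+(1-\lambda)\lambda z-m\psi(\lambda)=-m\psi(\lambda),
\]
which is \eqref{eq:length}.

(c) On $(0,1)$, the function $D_0(\lambda)=D(f_\lambda\|f_0)=\lambda\psi'(\lambda)-\psi(\lambda)$ increases from $0$. The function $D_1(\lambda)=D(f_\lambda\|f_1)=(\lambda-1)\psi'(\lambda)-\psi(\lambda)$ decreases to $0$. So there is a $\lambda$ with $a/D_1(\lambda)=b/D_0(\lambda)$. Since $\lambda D_1+(1-\lambda)D_0=-\psi(\lambda)$, this common value equals $(\lambda a+(1-\lambda)b)/(-\psi(\lambda))\geq\ell(a,b)>x$. By the law of large numbers, the event
\[
\{f_\lambda^m/f_1^m\leq e^{ah}/2,\ \ f_\lambda^m/f_0^m\leq e^{bh}/2\}
\]
has $f_\lambda^m$-probability at least $1/2$ for large $h$. Let $Q$ be $f_\lambda^m$ conditioned on it.
\end{proof}

\subsection{Impact of Removing the Fusion Center}

All our lower bounds come from one inequality. Its proof links an execution in which the change occurs at time $0$ to one in which it occurs much later. Agreement passes an early alarm along the chain until it becomes a false alarm.

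\begin{prop}\label{prop:chain}
Let $J\geq0$ be an integer, with $J=0$ if $N>3M$. Let $0=\theta_0\leq\dots\leq\theta_{J+1}$ be integers with $x=\theta_{J+1}-J\Delta>0$. For $0\leq j\leq J$, let $Q_j$ be a law of $m_j=k(\theta_{j+1}-\theta_j)$ samples such that $Q_j\leq A_jf_1^{m_j}$ and $Q_j\leq B_jf_0^{m_j}$. Then every admissible protocol satisfies
\begin{equation}\label{eq:chain}
1\leq A_0\frac dx+\sum_{j=1}^JB_{j-1}A_j\Big(\delta+\frac{\theta_j}\gamma\Big)+B_J\frac{\theta_{J+1}}\gamma.
\end{equation}
\end{prop}

\begin{proof}
We first choose a sequence of honest sets. Let $H_0$ have $\lceil(N+k)/2\rceil$ elements, and let $R_0=R_{J+2}=\emptyset$. For $j=1,\dots,J+1$ choose
\[
R_j\subseteq H_{j-1}\setminus R_{j-1}\ \text{ with }|R_j|=k,\qquad\text{and put }H_j=R_j\cup H_{j-1}^c.
\]
Each $|H_j|$ is $\lfloor(N+k)/2\rfloor$ or $\lceil(N+k)/2\rceil$. If $N>2M$, both numbers equal $N-M$, which is at least $k$, and at least $2k$ when $N\leq3M$. If $N\leq2M$, both are at least $N/2\geq N-M$ and at least $2=2k$. Hence the choices are possible and every $H_j$ is an allowed honest set. By construction,
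\begin{equation}\label{eq:sets}
H_{j-1}\cap H_j=R_j,\qquad H_{j-1}\cup H_j=\{1,\dots,N\},\qquad R_j\cap R_{j+1}=\emptyset.
\end{equation}

Next we build an auxiliary network. For $0\leq j\leq J+1$, \emph{block} $j$ consists of one copy of each sensor in $H_j$, with all pairs linked. For each $n\in R_j$ we identify the copies of $n$ in blocks $j-1$ and $j$, and we call these $k$ shared copies \emph{joint} $j$. By \eqref{eq:sets}, a copy lies in at most two blocks and is linked to at most one copy of each other sensor. Every copy runs the protocol of its sensor, with the same $Y$ and with independent coins. It receives the empty message from any sensor to no copy of which it is linked. Given the data, $Y$ and the coins, the execution is defined round by round.

The data are as follows. For $0\leq j\leq J$, joint $j+1$ receives independent samples from $f_0$ up to time $\theta_j$, a record with law $Q_j$ during $(\theta_j,\theta_{j+1}]$, and independent samples from $f_1$ afterwards. A copy that lies only in block $j$ receives ordinary data with a change at $\theta_j$. All these pieces are independent. Call the resulting measure $\mathbf Q$.

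Let $\mathbf P_j$ be the measure obtained when all copies in block $j$ receive ordinary data with a change at $\theta_j$, and nothing else is altered. Only the two ambiguous records of this block are affected, so
\begin{equation}\label{eq:dom}
\mathbf Q\leq B_{j-1}A_j\,\mathbf P_j,\qquad\text{where }B_{-1}=A_{J+1}=1.
\end{equation}
Under $\mathbf P_j$, block $j$ is a genuine execution with honest set $H_j$ and change time $\theta_j$. Indeed, the only outside copies linked to block $j$ are those of $H_{j-1}\setminus R_j=H_j^c$, linked to joint $j$, and those of $H_{j+1}\setminus R_{j+1}=H_j^c$, linked to joint $j+1$. The attacker simulates all outside copies, generating their data and coins itself. Each compromised sensor behaves as its copy in block $j-1$ towards $R_j$, behaves as its copy in block $j+1$ towards $R_{j+1}$, and is silent towards the rest of $H_j$.

Finally, fix one copy in each joint $j$ and let $V_j$ be its alarm time. If $V_1\leq x$ and $V_{j+1}\leq V_j+\Delta$ for $1\leq j\leq J$, then $V_{J+1}\leq\theta_{J+1}$. Therefore
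\[
1\leq\mathbf Q(V_1>x)+\sum_{j=1}^J\mathbf Q(V_{j+1}>V_j+\Delta)+\mathbf Q(V_{J+1}\leq\theta_{J+1}).
\]
Markov's inequality gives $\mathbf P_0(V_1>x)\leq d/x$. By \eqref{eq:both}, $\mathbf P_j(V_{j+1}>V_j+\Delta)\leq\delta+\theta_j/\gamma$ and $\mathbf P_{J+1}(V_{J+1}\leq\theta_{J+1})\leq\theta_{J+1}/\gamma$. Now apply \eqref{eq:dom}.
\end{proof}

Long chains show that tight coordination rules out a logarithmic delay.

\begin{thm}\label{thm:poly}
Let $N\leq3M$ and $\delta>0$. Put $m=k(\Delta+1)$ and $\Lambda=4\exp\big(Dm+\sqrt{2m\psi''(1/2)}\big)$. Then
\begin{equation}\label{eq:poly}
d^*(\gamma,\delta,\Delta)\geq\frac1{12}\min\bigg\{\frac1{\Lambda\delta},\ \sqrt{\frac{\gamma}{\Lambda(\Delta+1)}}\bigg\}.
\end{equation}
In particular, suppose $\delta=\gamma^{-\beta}$ with $0<\beta\leq1$, and $\Delta/\log\gamma\to\sigma<\beta/(kD)$. Then
\[
\liminf_{\gamma\to\infty}\frac{\log d^*}{\log\gamma}\geq\min\Big\{\beta-kD\sigma,\ \frac{1-kD\sigma}2\Big\}>0.
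\]
\end{thm}

\begin{proof}
Let $r=\sqrt{2m\psi''(1/2)}$, and let $Q$ be $f_{1/2}^m$ conditioned on $|Z_m-m\psi'(1/2)|\leq r$. This event has probability at least $1/2$ by Chebyshev's inequality. Since $f_{1/2}^m/f_1^m=e^{(mD-Z_m)/2}$ and $f_{1/2}^m/f_0^m=e^{(mD+Z_m)/2}$, we have $Q\leq Af_1^m$ and $Q\leq Bf_0^m$ with
\[
A=2e^{(mD+r-m\psi'(1/2))/2},\qquad B=2e^{(mD+r+m\psi'(1/2))/2}.
\]
Thus $AB=\Lambda$. Also $A,B\geq1$, because $Q$ is a probability measure.

Take an admissible protocol with $d<\infty$. Put $w=\Delta+1$ and $J=\lceil2d\rceil$, and note that $J\leq3d$ because $d\geq1$. Apply Proposition~\ref{prop:chain} with $\theta_j=(j-1)w$ for $j\geq1$. The record $Q_0$ is empty, so $A_0=B_0=1$, and we take $Q_j=Q$ for $j\geq1$. Then $x=J$, and \eqref{eq:chain} yields
\[
\frac12\leq J\Lambda\delta+\frac{2\Lambda J^2w}\gamma.
\]
One of the two terms is at least $1/4$, which gives \eqref{eq:poly}. The last statement follows from $\Lambda=\gamma^{kD\sigma+o(1)}$.
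\end{proof}

\subsection{An Optimal Fully Distributed Scheme}\label{sec:scheme}

Above the threshold, long chains no longer help the attacker, but short ones may. For $a\geq0$, $p,q>0$ and $s>q/D$, define
\begin{equation}\label{eq:G}
G(a;p,q,s)=\sup\bigg\{\sum_{j=0}^J\ell(a_j,b_j)-Js\bigg\}.
\end{equation}
The supremum is over all $J\geq0$ and all $a_j,b_j\geq0$ such that
\[
a_0=a,\qquad b_{j-1}+a_j=q\quad(1\leq j\leq J),\qquad b_J=p.
\]
We call such a sequence a \emph{chain}. By Lemma~\ref{lem:ell}(a), its value is at most $(a+p)/D-J(s-q/D)$. So $G(a;p,q,s)\leq(a+p)/D$, and locally in the parameters only boundedly many $J$ matter. It follows that $G$ is jointly continuous in its four arguments. It is also positively homogeneous, and nondecreasing in $a$. Write $G(a)$ when $p,q,s$ are fixed. Taking $J=0$, or putting $(a,b)$ in front of a chain that starts from $q-b$, we obtain
\begin{equation}\label{eq:bellman}
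G(a)\geq\ell(a,p),\qquad G(a)\geq\ell(a,b)+G(q-b)-s\quad(0\leq b\leq q).
\end{equation}

The scheme will use $G$ as a deadline. Every sensor sends $\log(f_1/f_0)(\xi_t^{(n)})$ to all others in round $t$, and a missing or malformed report is read as $0$. For a window $(\theta,t]$, sensor $i$ adds up the reports of each sensor, including itself, and obtains $N$ sums. If $N>2M$, it discards the $M$ largest and the $M$ smallest, and lets $S_i(\theta,t)$ be the total of the other $k$. If $N\leq2M$, it lets $S_i(\theta,t)$ be its own sum.

Below, $R$ ranges over the $k$-element subsets of $H$, of which there are at most $K$. We write $Z^R(\theta,t)$ for the sum of the true log-likelihood ratios of the sensors in $R$ over $(\theta,t]$. For every honest $i$ and every attack,
\begin{equation}\label{eq:sandwich}
\min_RZ^R(\theta,t)\leq S_i(\theta,t)\leq\max_RZ^R(\theta,t).
\end{equation}
This is clear if $N\leq2M$. Otherwise, let $z_{(j)}$ be the ordered sums held by $i$, let $v_{(j)}$ be the ordered honest sums, and let $e=N-|H|\leq M$. Then $v_{(j-e)}\leq z_{(j)}\leq v_{(j)}$ for $M<j\leq N-M$, and summing over $j$ gives \eqref{eq:sandwich}.

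Put $L=\lceil G(q)/k\rceil$, and let
\[
a_i(\theta,t)=\max_{1\leq u\leq t-\theta}c_1\big(ku,S_i(\theta,\theta+u)\big).
\]
This quantity is small when every initial segment of the window looks like post-change data. Sensor $i$ raises its alarm at
\begin{equation}\label{eq:rule}
\begin{split}
T_i=\inf\big\{t:\ &\text{for some }\theta\geq0\text{ with }1\leq t-\theta\leq L,\\
&a_i(\theta,t)\leq q\ \text{ and }\ k(t-\theta)\geq G(a_i(\theta,t))\big\}.
\end{split}
\end{equation}
Thus each candidate change time $\theta$ sets a deadline, which is postponed when the data after $\theta$ fit poorly.

\begin{thm}\label{thm:main}
Let $N\leq3M$, $0<\beta\leq1$ and $\sigma>\beta/(kD)$. If $\delta=\gamma^{-\beta}$ and $\Delta/\log\gamma\to\sigma$ as $\gamma\to\infty$, then
\begin{equation}\label{eq:main}
\frac{d^*(\gamma,\delta,\Delta)}{\log\gamma}\longrightarrow\frac1k\,G(0;1,\beta,k\sigma)\in\Big[\frac1{kI},\frac1{kD}\Big].
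\end{equation}
The limit is attained by the deterministic scheme \eqref{eq:rule} with suitable $p,q,s$.
\end{thm}

\begin{proof}
The range of the limit follows from $\ell(0,1)\leq G(0;1,\beta,k\sigma)\leq1/D$.

\emph{Lower bound.} Fix a chain $(a_j,b_j)_{j\leq J}$ for $G(0;1,\beta,k\sigma)$ with positive value, and a small $\eta>0$. Put
\begin{gather*}
\theta_{j+1}-\theta_j=\lfloor(1-2\eta)\ell(a_j,b_j)h/k\rfloor,\\
\tilde a_j=(1-\eta)a_j+\eta\beta/4,\qquad\tilde b_j=(1-\eta)b_j+\eta\beta/4.
\end{gather*}
We have $(1-2\eta)\ell(a_j,b_j)<\ell(\tilde a_j,\tilde b_j)$. For $j\geq1$ and large $h$, Lemma~\ref{lem:ell}(c) therefore supplies $Q_j$ with $A_j=e^{\tilde a_jh}$ and $B_j=e^{\tilde b_jh}$.

For $j=0$ we have $m_0/h\to(1-2\eta)b_0/I$. By the law of large numbers, the event $\{Z_{m_0}\leq\tilde b_0h-\log(1+\eta)\}$ has $f_1^{m_0}$-probability tending to $1$. Let $Q_0$ be $f_1^{m_0}$ conditioned on this event. For large $h$ we may then take $A_0=1+\eta$ and $B_0=e^{\tilde b_0h}$.

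Now $\tilde b_{j-1}+\tilde a_j=\beta(1-\eta/2)$ and $\tilde b_J\leq1-\eta/2$. Also $\theta_j=O(h)$ and $1/\gamma\leq\delta=e^{-\beta h}$. Hence all terms on the right of \eqref{eq:chain} except the first tend to $0$, and $d\geq(1-o(1))x/(1+\eta)$ for every admissible protocol. Here
\[
\frac xh\longrightarrow\frac1k\bigg((1-2\eta)\sum_{j=0}^J\ell(a_j,b_j)-Jk\sigma\bigg),
\]
which is positive for small $\eta$. Letting $\eta\downarrow0$ and taking the supremum over chains proves the lower bound.

The chain with $J=0$ uses neither the agreement constraint nor the assumption $N\leq3M$. So for all $N$ and $M$, uniformly in $\delta$ and $\Delta$,
\begin{equation}\label{eq:basic}
d^*\geq(1-o(1))\frac{\log\gamma}{kI}.
\end{equation}

\emph{Upper bound.} Take
\[
p=(1+\eta)h,\qquad q=(\beta+\eta)h,\qquad s=(k\sigma-\eta)h,
\]
where $\eta>0$ is so small that $s>q/D$. Then $L=O(h)$, and $s/k+1\leq\Delta$ for large $h$. Fix $H$ and an attack. We check the two constraints and then bound the delay.

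\emph{False alarms.} Let $\tau=\infty$. Suppose that an honest sensor $i$ alarms at $t$ because of the candidate $\theta$. Put $m=k(t-\theta)$, $z=S_i(\theta,t)$ and $a=a_i(\theta,t)$, so that $c_1(m,z)\leq a$. By \eqref{eq:bellman}, \eqref{eq:rule} and \eqref{eq:length},
\[
\ell(a,p)\leq G(a)\leq m\leq\ell\big(a,c_0(m,z)\big).
\]
Since $\ell$ is strictly increasing in its second argument, $c_0(m,z)\geq p$. By \eqref{eq:sandwich}, $c_0(m,Z^R(\theta,t))\geq p$ for some $R$. A union bound over $\theta$ and $R$ gives $P(T_{\min}=t)\leq KLe^{-p}$, which is at most $1/\gamma$ for large $h$. This proves \eqref{eq:fa}.

\emph{Agreement.} Let $\tau<\infty$, and define
\begin{align*}
a^*&=\max_R\ \max_{1\leq u\leq L}c_1\big(ku,Z^R(\tau,\tau+u)\big),\\
b^*&=\max_R\ \max_{1\leq u\leq\min\{L,\tau\}}c_0\big(ku,Z^R(\tau-u,\tau)\big),
\end{align*}
with $b^*=0$ if $\tau=0$. These variables do not depend on the attack. They are independent, because $a^*$ uses data after $\tau$ and $b^*$ uses data up to $\tau$. By Lemma~\ref{lem:ell}(b), each is stochastically smaller than $\log(KL)$ plus a standard exponential variable. Hence, for large $h$,
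\[
P(a^*+b^*>q)\leq(KL)^2(1+q)e^{-q}\leq\delta.
\]

Suppose now that $a^*+b^*\leq q$ and $T_{\min}>\tau$. By \eqref{eq:sandwich}, $a_i(\tau,t)\leq a^*$ for every honest $i$ and $\tau<t\leq\tau+L$. The candidate $\theta=\tau$ therefore gives
\begin{equation}\label{eq:late}
T_{\max}\leq\tau+\lceil G(a^*)/k\rceil.
\end{equation}
For the other direction, let an honest $i$ alarm at $t>\tau$ because of the candidate $\theta$, and put $a=a_i(\theta,t)$. We claim that
\begin{equation}\label{eq:back}
k(\tau-\theta)\leq\ell(a,b^*).
\end{equation}
This is trivial if $\theta\geq\tau$. If $\theta<\tau$, put $m=k(\tau-\theta)$ and $z=S_i(\theta,\tau)$. Then $c_1(m,z)\leq a$ by the definition of $a$, and $c_0(m,z)\leq b^*$ by \eqref{eq:sandwich}. So \eqref{eq:back} follows from \eqref{eq:length}. Combining \eqref{eq:rule}, \eqref{eq:back} and \eqref{eq:bellman}, we get
\[
k(t-\tau)\geq G(a)-\ell(a,b^*)\geq G(q-b^*)-s\geq G(a^*)-s.
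\]
Together with \eqref{eq:late}, this gives $T_{\max}-T_{\min}<s/k+1\leq\Delta$. This proves \eqref{eq:agree}.

\emph{Delay.} For $j\geq0$, define $a_j^*$ like $a^*$ with $\tau$ replaced by $\tau+jL$. These variables are i.i.d.\ and independent of $\mathcal F_\tau$, and $\pi=P(a_j^*>\eta h)\leq KLe^{-\eta h}$. If $a_j^*\leq\eta h$, then, as in \eqref{eq:late}, all honest sensors have alarmed by time $\tau+jL+\lceil G(\eta h)/k\rceil$, whatever happened earlier. Using the first such $j$ and the homogeneity of $G$,
\[
d\leq\frac{L\pi}{1-\pi}+\frac{G(\eta h)}k+1=\frac hk\,G(\eta;1+\eta,\beta+\eta,k\sigma-\eta)+O(1).
\]
Since $G$ is continuous, letting $\eta\downarrow0$ sufficiently slowly completes the proof.
\end{proof}

\begin{rmk}
The scheme uses neither shared randomness nor relayed messages, whereas the lower bound allows both. If $N\leq2M+1$, the sensor's own sum satisfies \eqref{eq:sandwich}. In that range, which includes three sensors with one compromised, the limit \eqref{eq:main} is attained with no communication at all.
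\end{rmk}

\subsection{Simultaneous Alarms}

We now take $\Delta=0$. For $N>3M$ we use the interactive consistency theorem of Pease, Shostak and Lamport \cite{PSL}. It states that if each sensor holds a value, there is a deterministic protocol of $M+1$ rounds after which all honest sensors hold the same vector of $N$ values, and the entry of every honest sensor is its true value.

\begin{thm}\label{thm:sim}
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a constant $C$, depending also on $N,M,f_0,f_1$, such that for all $\gamma\geq1$ and $\delta\in(0,1)$,
\[
d^*(\gamma,\delta,0)\leq(1+\epsilon)\frac{\log\gamma}{kI}+\frac C\delta.
\]
\item[(b)] If $N\leq3M$, then $d^*(\gamma,\delta,0)$ lies between two positive constant multiples of $\log\gamma+1/\delta$, uniformly over $\gamma^{-1/2}\leq\delta<1$.
\item[(c)] If $N>3M$, then $d^*(\gamma,0,0)\sim\log\gamma/((N-2M)I)$ as $\gamma\to\infty$.
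\end{enumerate}
\end{thm}

\begin{proof}
(a) The sensors first compute provisional alarm times whose spread has bounded mean, and then round them to a random grid. Fix $\epsilon\in(0,1)$ and put $\nu=(1-\epsilon)kI$. For an integer $m\geq1$ chosen below, let
\[
X_i(\theta)=\max_{0\leq u\leq m}\{u-S_i(\theta,\theta+u)/\nu\}\geq0.
\]
Call $\theta\geq0$ \emph{eligible} for $i$ if $X_i(\theta)\leq\epsilon m$, and set
\[
U_i=\min\{\theta+m+X_i(\theta):\theta\text{ is eligible for }i\}.
\]
Sensor $i$ knows at time $t$ whether $U_i\leq t$. For an integer $w$ chosen below, let $Y$ be uniform on $\{0,\dots,w-1\}$. Let $T_i$ be the first point of $Y+w\mathbb Z$ that is at least $U_i$.

For $\tau<\infty$ define
\[
X^+=\max_R\sup_{u\geq0}\{u-Z^R(\tau,\tau+u)/\nu\},\qquad
X^-=\max_R\max_{0\leq u\leq\tau}Z^R(\tau-u,\tau)/\nu.
\]
Choose $\kappa\in(0,1)$ with $\psi(1-\kappa)+\kappa(1-\epsilon)I\leq0$. As processes in $u$, $\exp\{\kappa(\nu u-Z^R(\tau,\tau+u))\}$ is a supermartingale and $\exp\{Z^R(\tau-u,\tau)\}$ is a martingale. The maximal inequality gives
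\[
P(X^+\geq x)\leq Ke^{-\kappa\nu x},\qquad P(X^-\geq x)\leq Ke^{-\nu x}.
\]
So $E[X^++X^-]\leq C_0$, with $C_0$ independent of $\tau$, $H$ and $m$. Take $w=\lceil3(C_0+1)/\delta\rceil$. Put $p_0=Ke^{-(1-\epsilon)\nu m}$ and $p_1=Ke^{-\kappa\nu\epsilon m}$, and let $m$ be the smallest integer with
\[
p_0\leq1/\gamma,\qquad(w+m+1)p_0\leq\delta/3,\qquad p_1\leq\min\{\epsilon,\delta/3\}.
\]
Then $m\leq\log\gamma/((1-\epsilon)^2kI)+C_1\log(2/\delta)$ for a constant $C_1$.

If $\theta$ is eligible for an honest sensor, then $Z^R(\theta,\theta+m)\geq(1-\epsilon)\nu m$ for some $R$, by \eqref{eq:sandwich}. When $\theta+m\leq\tau$, this has probability at most $p_0$. A union bound over $\theta\leq t-m$ proves \eqref{eq:fa}.

To prove \eqref{eq:agree}, we exclude three events, each of probability at most $\delta/3$:
\begin{itemize}
\item some $\theta$ with $\tau-w-\epsilon m<\theta+m\leq\tau$ is eligible for an honest sensor;
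\item $X^+>\epsilon m$;
\item the interval $[\tau+m-X^-,\ \tau+m+X^+]$ meets $Y+w\mathbb Z$.
\end{itemize}
For the third event, note that the interval is independent of $Y$ and contains on average at most $C_0+1$ integers.

Suppose that none of these events occurs and that $T_{\min}>\tau$. Let $i$ be honest. Since $X_i(\tau)\leq X^+\leq\epsilon m$, we have $U_i\leq\tau+m+X^+$. Since $U_i>\tau-w$ and the first event is excluded, the minimum defining $U_i$ is attained at some $\theta>\tau-m$. If $\theta\geq\tau$, then $U_i\geq\tau+m$. Otherwise, taking $u=\tau-\theta$ in $X_i(\theta)$ gives
\[
U_i\geq\tau+m-S_i(\theta,\tau)/\nu\geq\tau+m-X^-.
\]
All honest $U_i$ thus lie in an interval containing no grid point, and all honest $T_i$ coincide.

For the delay, consider the events
\[
\max_R\max_{0\leq u\leq m}\{u-Z^R(\theta,\theta+u)/\nu\}\leq\epsilon m,\qquad\theta=\tau,\ \tau+m,\ \tau+2m,\dots.
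\]
They are independent of each other and of $\mathcal F_\tau$, and each has probability at least $1-p_1\geq1-\epsilon$. Each makes its $\theta$ eligible for all honest sensors. Hence $d\leq m/(1-\epsilon)+\epsilon m+w$. As $\epsilon$ is arbitrary, (a) follows.

(b) The upper bound is (a). The lower bound follows from \eqref{eq:poly} with $\Delta=0$, from \eqref{eq:basic}, and from $d^*\geq1$.

(c) The lower bound is \eqref{eq:basic}. For the upper bound, start one instance of interactive consistency in every round, with the current log-likelihood ratios as values. At time $t+M$ all honest sensors hold the same reports up to time $t$, and \eqref{eq:sandwich} holds for these reports. They therefore compute the same provisional time $U$, and they alarm at $\lceil U\rceil+M$. Choose the smallest $m$ with $p_0\leq1/\gamma$ and $p_1\leq\epsilon$. The estimates in (a) give \eqref{eq:fa} and $d\leq m/(1-\epsilon)+\epsilon m+M+1$, where $m\sim\log\gamma/((1-\epsilon)^2kI)$. Let $\epsilon\downarrow0$.
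\end{proof}

\begin{rmk}
The scheme in (c) needs only $N>2M$ and a common view of the reports, such as a reliable broadcast medium provides. For $2M<N\leq3M$, the entire first-order cost of coordination is therefore due to the attacker's ability to send different messages to different sensors.
\end{rmk}

\begin{rmk}
Below the threshold, Theorem~\ref{thm:poly} and Theorem~\ref{thm:sim}(a) give
\[
\gamma^{\min\{\beta-kD\sigma,\,(1-kD\sigma)/2\}-o(1)}\leq d^*\leq C\gamma^\beta.
\]
The exponents agree when $\sigma=0$ and $\beta\leq1/2$. We leave the exact exponent open in the remaining cases.
\end{rmk}

\section{Continuous-time Brownian Motion Model}\label{sec:bm}

Let honest sensor $n$ observe $\mu(t-\tau)^++W_t^{(n)}$ in continuous time, where $\mu\neq0$ and the $W^{(n)}$ are independent standard Brownian motions. We take the duration of a communication round as the unit of time, and we keep messages, alarms and the change time on the integer grid. The increments of a path during one round then form one observation in the sense of Section~\ref{sec:model}, with
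\[
\psi(\lambda)=-\lambda(1-\lambda)\mu^2/2,\qquad I=\mu^2/2,\qquad D=\mu^2/4.
\]
The same formulas, and hence the next theorem, hold for a change from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$ in discrete time.

\begin{thm}\label{thm:bm}
Let $N\leq3M$, $\delta=\gamma^{-\beta}$ with $0<\beta\leq1$, and $\Delta/\log\gamma\to\sigma<\infty$ as $\gamma\to\infty$. If $\sigma<4\beta/(k\mu^2)$, then $d^*\geq\gamma^c$ for some $c>0$ and all large $\gamma$. If $\sigma>4\beta/(k\mu^2)$, then
\[
\frac{d^*}{\log\gamma}\longrightarrow\frac2{k\mu^2}\max\Big\{1,\ (1+\sqrt\beta)^2-\frac{k\mu^2\sigma}2\Big\}.
\]
\end{thm}

\begin{proof}
The first statement is Theorem~\ref{thm:poly}. For the second we evaluate $G(0;1,\beta,s)$ with $s=k\sigma>2\beta/I$. Here
\[
\ell(a,b)=\frac1I\inf_{0<\lambda<1}\Big\{\frac a{1-\lambda}+\frac b\lambda\Big\}=\frac{(\sqrt a+\sqrt b)^2}I.
\]
The chain with $J=0$ has value $1/I$. The chain with $J=1$ and $b_0=0$ has value $(1+\sqrt\beta)^2/I-s$.

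In any chain with $J\geq1$ we have $\sum_{j<J}(a_j+b_j)=J\beta-a_J$. Using $\ell(a,b)\leq2(a+b)/I$ for $j<J$, and then $s>2\beta/I$, we see that its value is at most
\[
\frac{2(J\beta-a_J)+(1+\sqrt{a_J})^2}I-Js\leq\frac{2\beta+1+2\sqrt{a_J}-a_J}I-s.
\]
The right side increases in $a_J$ on $[0,1]$, and $a_J\leq\beta\leq1$. So it is at most $(1+\sqrt\beta)^2/I-s$. Theorem~\ref{thm:main} now gives the result.
\end{proof}

\begin{rmk}
There are three regimes. Coordination is free to first order when $\sigma\geq2(\beta+2\sqrt\beta)/(k\mu^2)$. As $\sigma$ decreases from this value to $4\beta/(k\mu^2)$, each unit of time removed from $\Delta$ adds one unit to the optimal delay, until the delay has grown by the factor $1+2\sqrt\beta-\beta\leq2$. Below that point the delay jumps to a power of $\gamma$.
\end{rmk}

\section{Numerical Example}\label{sec:num}

We evaluate the asymptotic formulas for $N=9$ and $\mu=1$, the parameters used in \cite{BL}, with $\delta=1/\gamma$. The last four columns of the table are in units of $\log\gamma$.

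\begin{center}
\begin{tabular}{c|c|c|c|c|c}
$M$&$k$&delay without&critical $\Delta$&delay just above&$\Delta$ needed for no\\
&&coordination&&the critical $\Delta$&first-order loss\\\hline
$1$&$7$&$2/7$&none&--&$0$\\
$2$&$5$&$2/5$&none&--&$0$\\
$3$&$3$&$2/3$&$4/3$&$4/3$&$2$\\
$4,\dots,8$&$1$&$2$&$4$&$4$&$6$
\end{tabular}
\end{center}

With a trusted fusion center, going from two compromised sensors to three only raises the delay from $\frac25\log\gamma$ to $\frac23\log\gamma$. Without one, the same step makes simultaneous alarms polynomially slow. A logarithmic delay is then possible only if the honest alarms are allowed to be $(\frac43-o(1))\log\gamma$ apart, which is twice the delay with a center.

\end{document}
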